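# The Optimal Dimension-Free Linear Rate for Projection on a Set Defined by Smooth Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projection of a point on a set given by continuously differentiable convex constraints, when a strictly feasible point is known. Lin (2003) proved that a class of ball approximation methods converges when the constraints are strictly convex. We replace the last step of these methods. The new methods still generate feasible iterates, and they converge without strict convexity. If the constraint gradients are Lipschitz continuous, one of them finds a feasible point within distance $\varepsilon$ of the projection using at most $(1+o(1))\ln(1/\varepsilon)/\ln(1/\rho_\kappa)$ evaluations of the constraints and their gradients, uniformly in the dimension. Here $\rho_\kappa=1-1/\sqrt\kappa$, and $\kappa>1$ bounds the condition number of the Lagrangian at an unknown optimal multiplier. When the dimension is unrestricted, no deterministic first-order method has a smaller leading constant. Only evaluations are counted, and auxiliary problems are solved exactly.

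**Keywords:** Projection, Convex constraints, Linear convergence, Oracle complexity.
**AMS Subject Classification:** 65K05, 90C25, 90C30, 90C60

## 1 Introduction

We consider the problem

$$\begin{array}{ll}\text{Minimize} & f(x):=\tfrac12\|x-a\|^2\\ \text{subject to} & x\in E:=\{x\in R^n \mid g_i(x)\le 0,\ i=1,\dots,m\},\end{array}\tag{1}$$

where each $g_i:R^n\to R$ is convex and continuously differentiable, and $a\notin E$. We assume that a point $p$ and a number $\delta>0$ with $g_i(p)\le-\delta$ for all $i$ are given. The solution is $x^*$, the optimal value is $f^*$, and the Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^Tg(x)$. An *evaluation* computes the values and gradients of all the $g_i$ at one point, feasible or not.

The methods of [Lin, 2003] replace the constraints by balls at each iteration. Theorem 3.7 of that paper shows that they converge when the $g_i$ are strictly convex, but gives no rate. We change their last step and obtain the best possible dimension-free rate for smooth constraints.

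Suppose that the $\nabla g_i$ are Lipschitz continuous, and fix any Lagrange multiplier $\lambda^*$ of (1). Let $\mu^*$ be the largest strong convexity modulus of $\ell(\cdot,\lambda^*)$, let $L^*$ be the smallest Lipschitz constant of its gradient, and put $\kappa^*=L^*/\mu^*$. For ellipsoids, $\kappa^*$ is the condition number of $I+\sum_i\lambda_i^*\nabla^2g_i$. For every $\kappa>1$ with $\kappa\ge\kappa^*$, we show that

$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln(1/\rho_\kappa)},\qquad \rho_\kappa=1-\frac1{\sqrt\kappa},\tag{2}$$

evaluations suffice to find a feasible point within distance $\varepsilon$ of $x^*$, as $\varepsilon\to0$. The $o(1)$ term does not depend on $n$. We assume neither uniqueness of the multiplier nor strict complementarity. The method does not know $\lambda^*$, so (2) holds for the most favorable multiplier. A matching lower bound holds for deterministic methods in unrestricted dimension.

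Several rates have been proved since 2003. The moving balls method of [Auslender, Shefi, Teboulle, 2010] converges linearly on smooth strongly convex problems. Cutting planes in the multiplier space, combined with accelerated gradient steps, give bounds of order $\ln^2(1/\varepsilon)$ in [Usmanova et al., 2021] and $\ln^3(1/\varepsilon)$ in [Xu, 2022]. The best bounds we know are those of [Zhang, Lan, 2022] and of the parameter-free method of [Z. Lin, Zhang, 2026]. They have the form $O(\sqrt{\kappa'}\ln(1/\varepsilon))$ for multiplier-dependent condition numbers $\kappa'$, and they are optimal up to a constant factor. That factor sits in the exponent of the error, so these results do not determine the optimal linear rate.

Without constraints, the optimal rate is $\rho_\kappa$. It is attained by the triple momentum method [Van Scoy, Freeman, Lynch, 2018], and the lower bound is due to [Drori, Taylor, 2022]. The proximal triple momentum method of [Upadhyaya et al., 2026] has the same rate on composite problems. Applied to (1), however, it would need the projection on $E$ as a subroutine. To our knowledge, (2) is the first result attaining this rate when the constraints are available only through evaluations.

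The main idea is to confine the multiplier to a small cell. The Lagrangians belonging to one cell have almost the same curvature, so the constraints can be linearized in the proximal triple momentum method with almost no loss of speed. If progress falls behind schedule, the data already collected separate the whole cell from the optimal multiplier. The cells only need a width of order $1/\ln(1/\varepsilon)$, so this happens rarely.

Section 2 describes the methods, Section 3 analyzes them, and Section 4 proves the lower bound. We write $\|\cdot\|$ for the 2-norm and $|\cdot|$ for the 1-norm. Gradients of $\ell$ are taken in $x$. The vector $\bar g(x;u)$ has components $g_i(u)+\nabla g_i(u)^T(x-u)$. The class of convex functions on $R^n$ with $M$-Lipschitz gradient is denoted by $\mathcal F(M)$. Besides elementary convex analysis, we use three known facts.

**F1** [Taylor, Hendrickx, Glineur, 2017, Theorem 4]. Let $M>0$ and let finitely many triples $(u_i,h_i,s_i)$ be given. There is $h\in\mathcal F(M)$ with $h(u_i)=h_i$ and $\nabla h(u_i)=s_i$ for all $i$ if and only if

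$$h_i\ge h_{i'}+s_{i'}^T(u_i-u_{i'})+\frac{\|s_i-s_{i'}\|^2}{2M}\quad\text{for all } i,i'.\tag{3}$$

**F2** [Grünbaum, 1960]. A hyperplane through the centroid of a convex body leaves at most the fraction $1-1/e$ of its volume on either side.

**F3** (Pinsker's inequality). The function $\sum_i\pi_i\ln\pi_i$ is 1-strongly convex in the 1-norm on the probability simplex.

## 2 The Class of Algorithms

Each iteration consists of a ball step from [Lin, 2003], followed by a new improvement procedure. We describe the components first.

### 2.1 Ball Approximation

To each $i$ and each $x$ with $g_i(x)\le0$ we associate a closed ball $B_i(x)$ of positive radius, subject to Lin's conditions:

R1. The center and radius of $B_i(x)$ are continuous in $x$.

R2. If $g_i(x)<0$, then $x$ is interior to $B_i(x)$.

R3. If $g_i(x)=0$, then $x$ is on the boundary of $B_i(x)$, and the center is $x$ minus a fixed positive multiple of $\nabla g_i(x)$.

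Put $B(x)=\cap_iB_i(x)$. One admissible choice is

$$B_i(x)=\{z\mid \bar g_i(z;x)+\tfrac12\|z-x\|^2\le0\}.\tag{4}$$

Its center is $x-\nabla g_i(x)$. Its radius is $(\|\nabla g_i(x)\|^2-2g_i(x))^{1/2}$, which is positive by the Slater condition.

### 2.2 Feasibility Restoration with an Error Bound

Call a pair $(x,r)$ with $r\ge0$ *certified* if $x\in E$ and $f(x)-f^*\le r^2/2$. Since $f(x)\ge f^*+\frac12\|x-x^*\|^2$ on $E$, a certified pair satisfies $\|x-x^*\|\le r$.

The improvement procedure receives a guess $L>0$ for a common Lipschitz constant of the $\nabla g_i$, and uses

$$D=2+\frac{L\|p-a\|^2}{2\delta},\qquad C=400D^4 .$$

*Inside the procedure and in its analysis, $g$ and $\delta$ are divided by $L$.* This rescales the multipliers but does not change $\ell(\cdot,\lambda^*)$. After the scaling, $D=2+f(p)/\delta$.

Given an evaluation at $u$, let $w$ be the projection of $a$ on the polyhedron $\{x\mid\bar g(x;u)\le0\}$, which contains $E$. We move $w$ toward the interior point, as in [Veinott, 1967], and define

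$$X(u)=w+\frac{\|w-u\|^2}{\|w-u\|^2+2\delta}\,(p-w),\qquad R(u)=\sqrt D\,\|w-u\|.$$

### 2.3 Momentum Runs

The procedure searches for the vector $\xi^*=(\mu^*-1,\lambda^*)$. We write points of $R^{m+1}_+$ as $\xi=(\xi_0,\lambda)$. Fix $\tau\in(0,1/2000]$. A center $c=(c_0,c')\in R_+^{m+1}$ determines a cell and its set of multipliers:

$$Q=\{\xi\in R_+^{m+1}\mid |\xi-c|\le\tau\},\qquad \Lambda=\{\lambda\in R_+^m\mid|\lambda-c'|\le\tau\}.$$

Restricting dual variables to a small region is an old device; see [Marsten, Hogan, Blankenship, 1975]. For a *level* $K>1$, which is a guess for $\kappa^*$, put

$$\mu=1+c_0-3\tau,\quad \sigma=\frac1{\sqrt{K(1+5\tau)}},\quad\rho=1-\sigma,\quad\theta=\rho^2+340\tau(1-\rho^2)<1.$$

A *run* updates a current pair $(x,r)$ toward a target $\varepsilon\in(0,r)$. It sets $u_0=z_0=x$ and $r_0=r$, and does the following for $j=0,1,\dots$

(a) Evaluate at $u_j$. If $R(u_j)<r$, replace $(x,r)$ by $(X(u_j),R(u_j))$.

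(b) Let $z_{j+1}$ minimize over $z\in R^n$ the function

$$\max_{\lambda\in\Lambda}\{\ell(u_j,\lambda)+\nabla\ell(u_j,\lambda)^T(z-u_j)\}+\frac\mu2\|z-u_j\|^2+\frac{\mu\rho}{2\sigma}\|z-z_j\|^2.\tag{5}$$

(c) If $r\le\varepsilon$, stop: the run *succeeds*. Otherwise, if $r>C\theta^{j/2}r_0$, stop: the run *stalls*.

(d) Set

$$u_{j+1}=\rho^2u_j+\frac{\sigma}{1+\sigma}\big((2+\rho)z_{j+1}-\rho^2z_j\big).\tag{6}$$

Every run stops, because $\theta<1$. Steps (b) and (d) are a form of the recursion of [Upadhyaya et al., 2026], with the proximal term replaced by a model that changes at each step.

### 2.4 Cuts

Suppose that a run stalls at index $j$. For $\xi=(\xi_0,\lambda)$ let

$$h_\xi(x)=\ell(x,\lambda)-\tfrac12(1+\xi_0)\|x\|^2 .$$

Let $S$ be the set of $\xi\in R_+^{m+1}$ for which the values and gradients of $h_\xi$ at $u_0,\dots,u_j$ satisfy (3) with $M=(K-1)(1+\xi_0)$. This set is known without further evaluations. It is closed and convex, because $h_\xi$ is affine in $\xi$ and $\|s\|^2/t$ is jointly convex for $t>0$.

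If $S$ is nonempty and disjoint from $Q$, choose $d$ with $\inf_S d^T\xi>\max_Qd^T\xi$. Otherwise put

$$d=(0,\bar g(z_{j+1};u_j)).\tag{7}$$

The procedure keeps a polytope $P$ contained in $P_0=\{\xi\in R_+^{m+1}\mid|\xi|\le2D-1\}$. Each of the following rules specifies the center $c\in P$, the update of $P$ after a stall, and a limit $J$ on the number of runs per level.

*Centroid rule.* Let $c$ be the centroid of $P$. Obtain $\hat d$ from $d$ by setting to zero each component with $d_i<0$ and $c_i<\tau/(m+1)$. Intersect $P$ with $\{\xi\mid\hat d^T(\xi-c)\ge0\}$. Take $J=\lceil3(m+1)\ln(6D/\tau)\rceil$.

*Entropy rule.* Let $c$ minimize $H(\xi)=\sum_i\pi_i\ln\pi_i$ over $P$, where $\pi=(\xi,\,2D-1-|\xi|)/(2D-1)$. Intersect $P$ with $\{\xi\mid d^T\xi\ge\max_{\xi'\in Q}d^T\xi'\}$. Take $J=\lceil8D^2\tau^{-2}\ln(m+2)\rceil$.

The first rule adapts the classical center of gravity method. The second follows the entropy argument used in boosting [Warmuth, Liao, Rätsch, 2006].

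### 2.5 Description of the Algorithms

The **improvement procedure** takes a certified pair $(x,r)$ with $r>0$, the guess $L$, and a number $T\ge1$. Its parameters are $\tau$, a number $\Delta\in(0,1/4]$, a first level $K_1\in(1,D]$, and one of the two rules.

1. Set $\varepsilon=e^{-T}r$ and $K=K_1$.
2. Set $P=P_0$. Do the following at most $J$ times, as long as $P\ne\emptyset$. Choose $c$ and make a run. If it succeeds, return $(x,r)$. If it stalls, update $P$.
3. If $K\ge D$, return nothing. Otherwise multiply $K$ by $1+\Delta$ and go to step 2.

The procedure always terminates, even if $L$ is not a Lipschitz constant. Its *standard setting* is the centroid rule with

$$\tau=\frac1{2000T},\qquad\Delta=\min\{1/4,\sqrt{m/T}\},\qquad K_1=1+\Delta .$$

The **main algorithm** is as follows.

1. Choose $\beta\in(0,1]$ and $x^1\in E$. Set $r^1=\|x^1-a\|$.
2. At iteration $k=1,2,\dots$:

   (i) Form the balls $B_i(x^k)$.

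   (ii) Find the projection $y^k$ of $a$ on $B(x^k)$.

   (iii) Let $\bar t_k$ be the largest $t\in[0,1]$ with $x^k+t(y^k-x^k)\in E$. Set $v^k=x^k+t_k(y^k-x^k)$ for some $t_k\in[\beta\bar t_k,\bar t_k]$.

   (iv) Apply the improvement procedure to $(v^k,r^k)$ in the standard setting, with $L=T=k$. If it returns a feasible point, let $x^{k+1}$ be the closer to $a$ of that point and $v^k$, and set $r^{k+1}=e^{-k}r^k$. Otherwise set $x^{k+1}=v^k$ and $r^{k+1}=r^k$.

For $\beta=1/2$, step (iii) can be done by *halving*: take the first feasible step among $1,1/2,1/4,\dots$

In Lin's strictly convex setting, the point $p$ need not be supplied. Unless $x^1$ is optimal, $v^1\ne x^1$, and the midpoint of these two points is strictly feasible.

## 3 Convergence Analysis

We say that $L$ is *valid* if the scaled functions $g_i$ belong to $\mathcal F(1)$. Since $0\le f^*\le\ell(p,\lambda^*)\le f(p)-\delta|\lambda^*|$, we have $|\lambda^*|\le D-2$. For valid $L$ it follows that

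$$1\le\mu^*\le L^*\le1+|\lambda^*|\le D-1,\qquad \kappa^*<D,\qquad|\xi^*|\le2D-4.\tag{8}$$

Every run has $K\le5D/4$ and $c\in P_0$. Hence

$$0.9\le\mu\le2D,\qquad\sigma^{-2}\le1.26D.\tag{9}$$

We first show that $R(u)$ is a reliable measure of the error.

**Lemma 3.1** *If $X(u)\in E$, then $(X(u),R(u))$ is certified. If $L$ is valid, then $X(u)\in E$ and $R(u)\le2D^{3/2}\|u-x^*\|$ for every $u$.*

Proof: Write $X(u)=w+t(p-w)$. As $f(w)\le f^*$ and $t\le\|w-u\|^2/(2\delta)$,

$$f(X(u))\le f^*+tf(p)\le f^*+R(u)^2/2 .$$

This proves the first statement. Now let $L$ be valid. Then $g_i(w)\le\frac12\|w-u\|^2$, so $g_i(X(u))\le\frac{1-t}2\|w-u\|^2-t\delta=0$.

Put $\omega=\|u-x^*\|$ and $F(x)=f(x)+\lambda^{*T}\bar g(x;u)$. The optimality conditions of (1) give $F(x^*)\ge f^*-\frac12|\lambda^*|\omega^2$ and $\|\nabla F(x^*)\|\le|\lambda^*|\omega$. Also $F(w)\le f(w)\le f^*$. Expanding the quadratic $F$ about $x^*$, we get

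$$\|w-x^*\|^2-2|\lambda^*|\omega\|w-x^*\|-|\lambda^*|\omega^2\le0 .$$

Thus $\|w-x^*\|\le(2|\lambda^*|+1)\omega$, and so $\|w-u\|\le2D\omega$. Q.E.D.

By induction, the pairs $(x^k,r^k)$ and $(v^k,r^k)$ of the main algorithm are always certified. For valid $L$, so is the current pair inside the procedure.

The next lemma shows that a run contracts toward some point whenever its cell is compatible with the observed data. The cell need not contain a multiplier.

**Lemma 3.2** *Let $L$ be valid. Suppose that a run stalls at index $j$ and that $Q\cap S\neq\emptyset$. Then there is a point $\tilde x$ such that, with $b=3\sqrt D\,\theta^{j/2}\|z_0-\tilde x\|$,*

$$\|z_j-\tilde x\|\le b,\qquad\|z_{j+1}-\tilde x\|\le b,\qquad\|u_j-\tilde x\|\le4b .$$

Proof: *Step 1: an auxiliary problem.* Take $\hat\xi=(\hat\xi_0,\hat\lambda)\in Q\cap S$ and put $\hat\mu=1+\hat\xi_0$. Then $2\tau\le\hat\mu-\mu\le4\tau$, and so

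$$(K-1)\hat\mu\le(K-1)(1+5\tau)\mu\le\mu(\sigma^{-2}-1).$$

By F1, some $h\in\mathcal F(\mu(\sigma^{-2}-1))$ has the same values and gradients as $h_{\hat\xi}$ at $u_0,\dots,u_j$. For $\lambda\in\Lambda$ define

$$G_\lambda(x)=(\lambda-\hat\lambda)^Tg(x)+\tfrac12(\hat\mu-\mu)\|x\|^2 .$$

Both $g_i$ and $\frac12\|\cdot\|^2-g_i$ are convex, and $|\lambda-\hat\lambda|\le2\tau$. Hence $G_\lambda\in\mathcal F(6\tau)$.

Let $\psi=\max_{\lambda\in\Lambda}G_\lambda$. For $0\le i\le j$, let $\psi_i$ be the maximum of the linearizations of the $G_\lambda$ at $u_i$. These functions are convex, and

$$0\le\psi(x)-\psi_i(x)\le3\tau\|x-u_i\|^2 .$$

Since $\ell(\cdot,\lambda)=h_{\hat\xi}+\frac\mu2\|\cdot\|^2+G_\lambda$, the function (5) at index $i$ equals, up to a constant,

$$\nabla h(u_i)^Tz+\frac\mu2\|z\|^2+\psi_i(z)+\frac{\mu\rho}{2\sigma}\|z-z_i\|^2 .$$

Let $\tilde x$ be the minimizer of $h+\frac\mu2\|\cdot\|^2+\psi$.

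*Step 2: normalization.* Move the origin to $\tilde x$, and absorb into $h$ the affine term produced by $\frac\mu2\|\cdot\|^2$. Recursion (6) is unchanged, since its coefficients sum to one. Transfer the linear function $\nabla h(0)^Tx$ from $h$ to $\psi$ and to all $\psi_i$. Subtract a constant from $h$ and a common constant from $\psi$ and the $\psi_i$. Finally multiply everything by $\sigma/\mu$. None of this changes the iterates, and we may now assume

$$h\in\mathcal F(M),\quad M=\frac{\rho(1+\sigma)}\sigma,\quad h(0)=0,\quad\nabla h(0)=0,\quad\psi\ge\psi(0)=0.$$

With $s_i=\nabla h(u_i)$, optimality of $z_{i+1}$ gives $t_i\in\partial\psi_i(z_{i+1})$ such that

$$z_{i+1}+t_i=\rho z_i-s_i.\tag{10}$$

Define

$$I_i=h(u_i)-\frac{\|s_i\|^2}{2M},\qquad \zeta_i=\psi(z_{i+1})-\psi_i(z_{i+1}),\qquad\alpha_i=t_i^Tz_{i+1}-\psi_i(z_{i+1}).$$

Then $I_i\ge0$ by (3), and $0\le\zeta_i\le(3\sigma\tau/\mu)\|z_{i+1}-u_i\|^2$. Since $\psi_i\le\psi$,

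$$t_i^Tx\le\psi(x)+\alpha_i\ \text{ for all }x,\qquad t_i^Tz_{i+1}=\alpha_i+\psi(z_{i+1})-\zeta_i.\tag{11}$$

Taking $x=0$ shows that $\alpha_i\ge0$. We use the following variant of the Lyapunov function of [Upadhyaya et al., 2026]:

$$V_i=MI_i+\|z_{i+1}\|^2+\tfrac12\|t_i\|^2+\alpha_i+\zeta_i .$$

*Step 3: the one-step inequality.* Let $1\le i\le j$, and write $q_i=u_i-s_i/M$. Applying (3) to the pairs $(0,u_i)$ and $(u_{i-1},u_i)$ gives $I_i\le s_i^Tq_i$ and $I_i\le I_{i-1}+s_i^T(q_i-q_{i-1})$. With weights $1-\rho^2$ and $\rho^2$ these yield

$$I_i-\rho^2I_{i-1}\le s_i^T(q_i-\rho^2q_{i-1}).$$

By (6) and (10), $M(u_i-\rho^2u_{i-1})=2\rho z_i-\rho^2(s_{i-1}+t_{i-1})$. Therefore $M(q_i-\rho^2q_{i-1})=2\rho z_i-s_i-\rho^2t_{i-1}$. Eliminating $s_i$ by (10), we obtain

$$M(I_i-\rho^2I_{i-1})\le\rho^2\|z_i\|^2-\|z_{i+1}+t_i\|^2+\rho^2t_{i-1}^T(z_{i+1}+t_i-\rho z_i).$$

By (11) and Young's inequality,

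$$\begin{aligned}
\|z_{i+1}+t_i\|^2&=\|z_{i+1}\|^2+\|t_i\|^2+2\alpha_i+2\psi(z_{i+1})-2\zeta_i,\\
t_{i-1}^Tz_{i+1}&\le\psi(z_{i+1})+\alpha_{i-1},\\
-\rho\,t_{i-1}^Tz_i&\le\zeta_{i-1},\\
\rho^2t_{i-1}^Tt_i&\le\tfrac12\rho^2\|t_{i-1}\|^2+\tfrac12\|t_i\|^2 .
\end{aligned}$$

Substituting these and discarding nonpositive terms gives

$$V_i\le\rho^2V_{i-1}+3\zeta_i.\tag{12}$$

The first of the four relations also holds for $i=0$. Moreover $MI_0\le\frac12M^2\|z_0\|^2$, $s_0^Tz_0\ge0$, $\|s_0\|\le M\|z_0\|$ and $M\le2\rho/\sigma$. With $Z=\sqrt7\,\|z_0\|/\sigma$, it follows that

$$V_0\le MI_0+\|\rho z_0-s_0\|^2+3\zeta_0\le\rho^2Z^2+3\zeta_0.\tag{13}$$

*Step 4: absorbing the errors.* We prove by induction, for $0\le i\le j$, that

$$\|z_i\|\le Z\theta^{i/2},\qquad\|u_i\|\le4Z\theta^{i/2},\qquad V_i\le Z^2\theta^{i+1}.$$

The first two bounds are clear for $i=0$. For $i\ge1$, the first follows from $\|z_i\|^2\le V_{i-1}$. Then (6) and $\rho\le\sqrt\theta$ give

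$$\|u_i\|\le\big(4\rho+\sigma(2+2\rho)\big)Z\theta^{i/2}\le4Z\theta^{i/2}.$$

In both cases, $\mu\ge0.9$ implies

$$3\zeta_i\le20\sigma\tau(\|z_{i+1}\|^2+\|u_i\|^2)\le20\sigma\tau(V_i+16Z^2\theta^i).$$

Note that $\theta\ge\rho^2+340\sigma\tau$, because $1-\rho^2\ge\sigma$. Hence (12) or (13) gives

$$(1-20\sigma\tau)V_i\le(\rho^2+320\sigma\tau)Z^2\theta^i\le(1-20\sigma\tau)Z^2\theta^{i+1},$$

which completes the induction. Finally, $\|z_{j+1}\|^2\le V_j$, and $Z\le3\sqrt D\|z_0\|$ by (9). Q.E.D.

We can now prove the key property: at a sufficiently high level, a stall excludes the whole cell.

**Lemma 3.3** *Let $L$ be valid and $K\ge\kappa^*$. If a run stalls, then $d^T\xi^*>\max_{\xi\in Q}d^T\xi$.*

Proof: We have $h_{\xi^*}\in\mathcal F((K-1)\mu^*)$, so $\xi^*\in S$ by F1. If $Q\cap S=\emptyset$, the claim holds by the choice of $d$.

Otherwise $d$ is given by (7), and Lemma 3.2 applies. Write $u=u_j$, $z=z_{j+1}$ and $\omega=\|u-x^*\|$. At the stall,

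$$C\theta^{j/2}r_0<r\le\min\{r_0,R(u)\}.$$

Thus $C\theta^{j/2}<1$, and Lemma 3.1 gives $C\theta^{j/2}r_0<2D^{3/2}\omega$. In particular $\omega>0$. The pair $(z_0,r_0)$ is certified, so $\|z_0-\tilde x\|\le r_0+\omega+4b$. Therefore

$$Cb\le3\sqrt D\,(2D^{3/2}\omega+\omega+4b)\le9D^2\omega+Cb/2,$$

and hence $b\le\omega/(20D^2)$.

Let $(z,\lambda')$ be a saddle point of the minimax problem (5). Then $\lambda'$ maximizes $\lambda^T\bar g(z;u)$ over $\Lambda$. The vector $s=\nabla\ell(u,\lambda')$ satisfies

$$s+\mu(z-u)+\frac{\mu\rho}\sigma(z-z_j)=0 .$$

Since $\|z-u\|\le5b$ and $\|z-z_j\|\le2b$, (9) gives $\|s\|\le12D^{3/2}b$.

The functions $\ell(\cdot,\lambda^*)$ and $\ell(\cdot,\lambda')$ are 1-strongly convex. Using (8) for the first and $\ell(x^*,\lambda')\le f^*$ for the second, we get

$$\begin{aligned}
\ell(u,\lambda^*)+\nabla\ell(u,\lambda^*)^T(z-u)&\ge f^*+\tfrac12\|z-x^*\|^2-\tfrac D2\|z-u\|^2,\\
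\ell(u,\lambda')+s^T(z-u)&\le f^*+s^T(z-x^*)-\tfrac12\omega^2 .
\end{aligned}$$

The difference of the left sides is $(\lambda^*-\lambda')^T\bar g(z;u)$. Consequently

$$2(\lambda^*-\lambda')^T\bar g(z;u)\ge\omega^2-D\|z-u\|^2-\|s\|^2\ge\omega^2-169D^3b^2>0 .$$

Every $(\xi_0,\lambda)\in Q$ has $\lambda\in\Lambda$, so the claim follows. Q.E.D.

**Lemma 3.4** *Let $L$ be valid. Under either rule, if the procedure reaches a level $K\ge\kappa^*$, then a run at that level succeeds.*

Proof: We show that $\xi^*$ stays in $P$, and that the number $t$ of stalls at this level is less than $J$.

For the centroid rule, put $\eta=\tau/(m+1)$. The cube $\xi^*+[0,\eta]^{m+1}$ lies in $P_0$ by (8). Consider a stall, and define $\xi\in Q$ by

$$\xi_i=c_i\ \text{ if } d_i\ge0,\qquad \xi_i=\max\{c_i-\eta,0\}\ \text{ if } d_i<0 .$$

Each component set to zero in $\hat d$ has $\xi_i=0$, and so contributes $d_i\xi_i^*\le0$ to $d^T(\xi^*-\xi)$. By Lemma 3.3, $\hat d^T(\xi^*-\xi)\ge d^T(\xi^*-\xi)>0$. For $\chi\in[0,\eta]^{m+1}$, every term of $\hat d^T(\xi+\chi-c)$ is nonnegative. Adding gives $\hat d^T(\xi^*+\chi-c)>0$. Thus $\hat d\ne0$ and the cube stays in $P$. By F2,

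$$\eta^{m+1}\le(1-1/e)^t\frac{(2D)^{m+1}}{(m+1)!}\le(1-1/e)^t\Big(\frac{2eD}{m+1}\Big)^{m+1},$$

so $t<3(m+1)\ln(6D/\tau)\le J$.

For the entropy rule, $\xi^*$ stays in $P$ by Lemma 3.3. Let $c^+$ be the center that follows $c$. If $|c^+-c|<\tau$, a small move from $c^+$ toward $\xi^*$ would stay in $Q$ and make $d^T\xi$ exceed its maximum over $Q$. Hence $|c^+-c|\ge\tau$. Since $c$ minimizes $H$ on a convex set containing $c^+$, F3 gives

$$H(c^+)\ge H(c)+\frac{\tau^2}{2(2D-1)^2}.$$

As $H$ takes values in $[-\ln(m+2),0]$, again $t<J$. Q.E.D.

We now count evaluations. A stall does not discard the progress made before it, and this is what preserves the leading constant.

**Theorem 3.5** *Let $L$ be valid. Let $\kappa>1$ satisfy $\kappa\ge\kappa^*$ and $K_1\le(1+\Delta)\kappa$. Then the improvement procedure returns a certified pair whose error bound is at most $e^{-T}$ times the initial one. It uses at most*

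$$\frac{T}{\ln(1/\rho_\kappa)}+\frac{4(345\tau+\Delta)\sqrt\kappa\,T}{\rho_\kappa^2}+55\,\nu J\sqrt\kappa\,\ln D\tag{14}$$

*evaluations, where $\nu$ is the number of levels visited. We have $\nu\le2+2\Delta^{-1}\ln D$, and $\nu=1$ if $K_1\ge\kappa^*$.*

Proof: By (8) and Lemma 3.4, the procedure succeeds no later than at the first level $K\ge\kappa^*$. This gives the bounds on $\nu$, and shows that $K\le(1+\Delta)\kappa$ in every run. The returned pair is certified by Lemma 3.1.

Put $\gamma=345\tau+\Delta<1/2$. Every run has $\sigma\ge(1-\Delta-5\tau)/\sqrt\kappa$. The function $2\sigma-\sigma^2=1-\rho^2$ is increasing and concave on $[0,1]$ and vanishes at $0$. Therefore

$$1-\theta=(1-340\tau)(1-\rho^2)\ge(1-\gamma)(1-\rho_\kappa^2).$$

Let $A=2/\ln(1/\theta)$. Then $A\le2/(1-\theta)\le4\sqrt\kappa$. Also $\theta\le\rho_\kappa^2+\gamma(1-\rho_\kappa^2)$, so

$$\ln\theta\le\ln\rho_\kappa^2+\gamma\,\frac{1-\rho_\kappa^2}{\rho_\kappa^2}\le\Big(1-\frac\gamma{\rho_\kappa^2}\Big)\ln\rho_\kappa^2 .$$

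It follows that

$$A\le\frac1{\ln(1/\rho_\kappa)}+\frac{A\gamma}{\rho_\kappa^2}\le\frac1{\ln(1/\rho_\kappa)}+\frac{4\gamma\sqrt\kappa}{\rho_\kappa^2}.\tag{15}$$

Consider a run that stops at index $j$, and let $r'$ be the value of $r$ just before its last evaluation. Then $\varepsilon<r'\le r_0$. If $j\ge1$, the run did not stall at index $j-1$, so $r'\le C\theta^{(j-1)/2}r_0$. In all cases the run uses

$$j+1\le2+A\ln C+A\ln(r_0/r')\le55\sqrt\kappa\ln D+A\ln(r_0/r')$$

evaluations, where we used $D\ge2$ and $\ln C\le13\ln D$.

The next run starts from a value at most $r'$. Hence the nonnegative numbers $\ln(r_0/r')$ sum to at most $T$. There are at most $\nu J$ runs, and (15) gives (14). Q.E.D.

**Corollary 3.6** *Let $L$ be valid, $\kappa>1$ and $\kappa\ge\kappa^*$. In each of the following cases the procedure uses at most*

$$\frac{T}{\ln(1/\rho_\kappa)}+O\big(\sqrt\kappa\,\rho_\kappa^{-2}\,W\big)$$

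*evaluations, with an absolute implied constant.*

*(1) In the standard setting, $W=(m+\sqrt{mT})\ln^3(DT)$.*

*(2) If $\kappa\le D$ is known, the centroid rule with $K_1=\kappa$ and $\tau=\Delta=1/(2000T)$ gives $W=m\ln^2(DT)$.*

*(3) Put $\bar m=\ln(m+2)$. The entropy rule with $\tau=\Delta=\min\{1/2000,(\bar m/T)^{1/4}\}$ and $K_1=1+\Delta$ gives $W=(\bar m+\bar m^{1/4}T^{3/4})D^2\ln^2D$.*

Proof: Substitute the parameters, the value of $J$ and the bound on $\nu$ into (14). Q.E.D.

In case (2) the remainder grows only like the square of the logarithm of $T$. In case (3), for fixed $\kappa$ and $D$, it is $o(T)$ whenever $\ln m=o(T)$. The number of constraints may therefore grow subexponentially in the number of digits required.

We now state the main theorem.

**Theorem 3.7** *Let the $g_i$ be convex and continuously differentiable, let $a\notin E$, and let $p$ and $\delta$ be given as in Section 1.*

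*(1) For any balls satisfying R1–R3, the points $x^k$ are feasible, $\|x^k-a\|$ is nonincreasing, and $\{x^k\}$, $\{y^k\}$ and $\{v^k\}$ all converge to $x^*$.*

*(2) Suppose also that the $\nabla g_i$ are $\bar L$-Lipschitz on $R^n$. Use the balls (4), with halving in step (iii). Let $\kappa>1$ and $\kappa\ge\kappa^*$. Then, as $\varepsilon\to0$, the algorithm reaches an iterate with $\|x^k-x^*\|\le r^k\le\varepsilon$ within*

$$(1+o(1))\frac{\ln(1/\varepsilon)}{\ln(1/\rho_\kappa)}$$

*evaluations. Apart from $\varepsilon$, the $o(1)$ term depends only on $m$, $\kappa$, $\bar L$, $\delta$, $\|p-a\|$ and $r^1$. The algorithm is not given $\bar L$, $\kappa$ or $\lambda^*$.*

Proof: (1) Feasibility holds by construction. Since $x^k\in B(x^k)$,

$$f(y^k)+\tfrac12\|x^k-y^k\|^2\le f(x^k),\qquad f(x^{k+1})\le f(v^k)\le f(x^k).$$

So the three sequences are bounded and $f(x^k)$ converges. Take any subsequence along which $(x^k,y^k)\to(\bar x,\bar y)$. By R1, $\bar y\in B(\bar x)$.

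Suppose $\bar y\ne\bar x$. Then $f(\bar y)<f(\bar x)$. By R3, $\nabla g_i(\bar x)^T(\bar y-\bar x)<0$ for every constraint active at $\bar x$. Hence $\bar x+t(\bar y-\bar x)$ is strictly feasible for some $t\in(0,1]$, and $\bar t_k\ge t$ far enough along the subsequence. For these $k$,

$$f(x^k)-f(x^{k+1})\ge\beta t\,(f(x^k)-f(y^k)).$$

The left side tends to zero and the right side to a positive number, a contradiction. Thus $\bar y=\bar x$.

Suppose next that $\bar x\ne x^*$. On the segment from $x^*$ to $p$, choose a strictly feasible $x'$ with $f(x')<f(\bar x)$. Convexity gives $\nabla g_i(\bar x)^T(x'-\bar x)<0$ for the active constraints. By R2 and R3, for small $t>0$ the point $x''=\bar x+t(x'-\bar x)$ is interior to every $B_i(\bar x)$. By R1 it lies in $B(x^k)$ far enough along the subsequence. So $f(\bar y)\le f(x'')<f(\bar x)$, contradicting $\bar y=\bar x$.

Hence $x^k$ and $y^k$ converge to $x^*$, and so does $v^k\in[x^k,y^k]$.

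(2) For the balls (4) and $t\in[0,1]$,

$$g_i(x^k+t(y^k-x^k))\le(1-t)g_i(x^k)+\tfrac t2(\bar Lt-1)\|y^k-x^k\|^2 .$$

So halving stops once $\bar Lt\le1$. Steps (i)–(iii) and the feasibility check in (iv) therefore cost $O(1)$ evaluations per iteration.

In any call of the procedure, the number of levels, the number of runs and the length of each run are bounded in terms of $m$, $T$ and $D$. The calls with $k<\bar L$ thus cost $O(1)$ in total.

For $k\ge\bar L$, the guess $L=k$ is valid and $D=O(k)$. By Theorem 3.5 and Corollary 3.6(1), the call gives $r^{k+1}=e^{-k}r^k$ and costs at most $k/\ln(1/\rho_\kappa)+O(\sqrt k\ln^3(2k))$. The first $k$ iterations therefore cost at most

$$\frac{k^2}{2\ln(1/\rho_\kappa)}+O\big(k^{3/2}\ln^3(2k)\big),$$

while $\ln(1/r^{k+1})\ge k^2/2-O(1)$. It suffices to take $k=\sqrt{2\ln(1/\varepsilon)}+O(1)$. All implied constants depend only on the quantities listed. Q.E.D.

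## 4 A Matching Lower Bound

We now show that the leading constant cannot be improved. The unconstrained form of this bound is due to [Drori, Taylor, 2022], and the adaptive choice of coordinates goes back to [Nemirovski, Yudin, 1983]. We give a direct construction, because we need an instance of (1) whose Slater data do not depend on the number of evaluations.

**Theorem 4.1** *Let $\kappa>1$, let $N\ge0$ be an integer, and let $n=2N+3$. Fix a unit vector $\bar e\in R^n$, and put $a=3\kappa\bar e$, $p=-a$ and $\delta=2\kappa^2$. Consider any deterministic method that makes at most $N$ evaluations and then outputs a point. There is an instance of (1) with one strongly convex constraint $g\in\mathcal F(2\kappa)$, with $g(p)\le-\delta$ and $\kappa^*\le\kappa$, on which the output is at distance at least $\rho_\kappa^N$ from $x^*$.*

Proof: In this proof $\sigma=\kappa^{-1/2}$, $\rho=1-\sigma$ and $M=2(\kappa-1)$, so that $2/M=\sigma^2/(1-\sigma^2)$. Let $e_0,\dots,e_N$ be orthonormal vectors orthogonal to $\bar e$, to be chosen later. Define

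$$\hat x=\sum_{k=0}^N\rho^ke_k,\qquad q=\frac{\hat x}{1-\sigma^2},$$

$$v_j=-2\Big(\sum_{k<j}\rho^ke_k+\frac{\rho^j}\sigma e_j\Big)\quad(0\le j\le N),\qquad v_{N+1}=-2\hat x .$$

Let $U_j$ be the convex hull of $v_0,\dots,v_j$, and put

$$h(x)=\max_{v\in U_{N+1}}\Big\{v^T(x-q)-\frac{\|v\|^2}{2M}\Big\}.\tag{16}$$

The maximizer is the projection of $M(x-q)$ on $U_{N+1}$, and it equals $\nabla h(x)$. So $h\in\mathcal F(M)$. Since $M(\hat x-q)=-2\hat x$, we have $\nabla h(\hat x)=-2\hat x$ and $h(\hat x)=2\|\hat x\|^2/M$. Take

$$g(x)=h(x)+\tfrac12\|x\|^2+a^Tx-h(\hat x)-\tfrac12\|\hat x\|^2 .$$

This function is strongly convex and belongs to $\mathcal F(2\kappa)$. We have $g(\hat x)=0$, and $\ell(x,1)=\|x\|^2+h(x)+\text{const}$ is minimized at $\hat x$. Hence $x^*=\hat x$, $\lambda^*=1$ and $\kappa^*\le(2+M)/2=\kappa$.

Next, $\|\hat x\|^2\le1/(1-\rho^2)\le\sqrt\kappa$, and $h(p)=h(0)\le h(\hat x)+(\kappa+1)\|\hat x\|^2$. Therefore

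$$g(p)\le(\kappa+1)\sqrt\kappa-\tfrac92\kappa^2\le-\delta .$$

We claim that if $x$ is orthogonal to $e_j,\dots,e_N$, where $j\le N$, then the maximizer in (16) lies in $U_j$. Let $v$ be the maximizer over $U_j$, and put $s=x-q-v/M$. Then $(v_i-v)^Ts\le0$ for $i\le j$. Since $e_j^Tv\ge-2\rho^j/\sigma$,

$$e_j^Ts\le-\frac{\rho^{j+1}}{1-\sigma^2},\qquad e_k^Ts=-\frac{\rho^k}{1-\sigma^2}\quad(j<k\le N).$$

For $j<i\le N+1$ it follows that

$$(v_i-v_j)^Ts\le\frac2{1-\sigma^2}\Big(-\frac{\rho^{2j+2}}\sigma+\sum_{j<k<i}\rho^{2k}+\frac{\rho^{2i}}\sigma\Big)\le0 .$$

The last inequality follows by summing $\rho^{2k}\le(\rho^{2k}-\rho^{2k+2})/\sigma$. Thus $(v_i-v)^Ts\le0$ for all $i$, and $v$ is also the maximizer over $U_{N+1}$. This proves the claim. At such a point $x$, the value and gradient of $g$ therefore do not depend on $e_{j+1},\dots,e_N$.

We may assume that the method makes exactly $N$ evaluations. Call the evaluation points $u_0,\dots,u_{N-1}$ and the output $u_N$. When $u_j$ is produced, choose $e_j$ orthogonal to $\bar e$, to $e_0,\dots,e_{j-1}$ and to $u_0,\dots,u_j$. This is possible because there are at most $2N+2$ such vectors. By the claim, each evaluation can be answered consistently with all later choices. Finally $e_N^Tu_N=0$, so $\|u_N-x^*\|\ge\rho^N$. Q.E.D.

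Repeating the constraint gives the same result for every $m$. Now fix $m$ and $\kappa>1$, and consider the problems in all dimensions with $\kappa^*\le\kappa$, $\bar L=2\kappa$, $\|p-a\|=6\kappa$ and $\delta=2\kappa^2$. By Theorem 4.1, a deterministic method needs at least $\ln(1/\varepsilon)/\ln(1/\rho_\kappa)$ evaluations in the worst case to guarantee distance $\varepsilon$. Theorem 3.7, with $x^1=p$, matches this up to a factor $1+o(1)$.

## 5 Comments and Future Research

For smooth convex constraints with a known Slater point, projection has the same optimal dimension-free linear rate as unconstrained minimization of the Lagrangian with a known multiplier. Finding the multiplier and restoring feasibility affect only lower-order terms.

The result concerns the number of evaluations at high accuracy. The constants in (14) are large, and at moderate accuracy the bound of [Zhang, Lan, 2022] can be smaller. No linear system of order $n$ is needed, since the projections and (5) have duals in $m$ variables and the cuts are computed in $R^{m+1}$. However, a run stores its evaluations, and exact centroids are expensive for large $m$. The iterates $x^k$ are feasible, but the auxiliary points $u_j$ need not be. We make no claim of optimality in a fixed dimension.

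Two questions remain open. We do not know whether the remainder in Corollary 3.6 can be made independent of $m$, or whether the same rate can be attained while storing only $O(m)$ vectors.
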